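\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,tikz}
\usepackage[round]{natbib}
\usetikzlibrary{automata}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Mhat}{\widehat{\mathcal{M}}}
\newcommand{\Memp}{\widetilde{\mathcal{M}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sink}{\mathtt{sink}}

\title{A Characterization of PAC Learnability for\\ LTL and Omega-Regular Objectives in MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear temporal logic (LTL) and $\omega$-regular objectives are not PAC learnable in Markov decision processes (MDPs) unless something is known about the environment. Several assumptions, such as a bounded $\eps$-recurrence time, are known to suffice. We determine what is necessary. We introduce the \emph{$\eps$-discovery time} $D$: the time needed to exhibit any given transition that matters, by the fastest means available. For every class of MDPs closed under deleting transitions, and every $\omega$-regular objective, the sample complexity of learning the optimal probability of satisfaction is given by the discovery time, up to polynomial factors. One algorithm attains this bound in all cases. It explores without seeing the objective, and after $\tilde O(|S|^3|A|r^2D/\eps^2)$ steps it yields near-optimal policies for all objectives with at most $r$ residuals. We prove that this rate is optimal up to logarithms. We also show that bounded recurrence time is necessary for learning all of LTL on such classes, although it can overstate the cost exponentially.
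\end{abstract}

\section{Introduction}

In reinforcement learning, an agent builds a controller for an unknown system from sampled trajectories. Linear temporal logic (LTL) and $\omega$-regular languages let the designer state the task exactly, including requirements on the infinite future. One would like a probably approximately correct (PAC) guarantee \citep{valiant}: after a number of samples fixed in advance, the result is within $\eps$ of optimal with probability $1-\delta$.

No such guarantee holds over all Markov decision processes (MDPs) of a given size, because a transition too rare to be observed can decide an infinite run \citep{yang,alur}. Every positive result therefore restricts the environment. \citet{pst} proposed the $\eps$-recurrence time for this purpose, in analogy with the mixing time of \citet{kearns}. It is the time that the slowest positional policy needs to sweep a recurrent set twice, in the product of the environment with an automaton for the objective. Their $\omega$-PAC algorithm is polynomial in this parameter. This leaves open whether the recurrence time is necessary, and whether it measures the true cost of learning.

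\begin{example}[A slippery corridor]\label{ex:corridor}
Figure~\ref{fig:corridor} shows a corridor with $N$ cells. The agent chooses left or right, and moves the opposite way with probability $1/3$. The policy that always chooses left needs about $2^N$ steps to see the last cell. The recurrence time is therefore exponential for every objective, and so is the length of a single trajectory of $\omega$-PAC. Yet an agent that wants to observe a particular transition can do so in at most $9N$ expected steps.
\end{example}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,auto,initial text=]
\node[state,initial above] (1) at (0,0) {$1$};
\node[state] (2) at (2.2,0) {$2$};
\node[state,draw=none] (3) at (4.4,0) {$\cdots$};
\node[state] (4) at (6.6,0) {$N$};
\path[->] (1) edge[bend left] node{$1/3$} (2) (2) edge[bend left] node{$1/3$} (3)
(3) edge[bend left] node{$1/3$} (4) (4) edge[bend left] node{$2/3$} (3)
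(3) edge[bend left] node{$2/3$} (2) (2) edge[bend left] node{$2/3$} (1)
(1) edge[loop left] node{$2/3$} () (4) edge[loop right] node{$1/3$} ();
\end{tikzpicture}
\caption{The corridor under the action left. The action right exchanges the two probabilities.}
\label{fig:corridor}
\end{figure}

The example suggests replacing the slowest policy by the fastest one, and the product by the environment. This leads to the $\eps$-discovery time. Informally, it is the smallest $D$ such that the transitions which nobody can exhibit in expected time $D$ may be ignored at a cost of $\eps$. The definition places no bound on mixing or absorption. The policy being learned may take exponentially longer to settle than the whole training period. We show that the discovery time nevertheless suffices for learning, and that no learner can do with much less.

\paragraph{Contributions.} Let $N$ and $K$ be the numbers of states and actions. Let $r$ be the number of residuals of the objective, which is at most the size of any deterministic automaton for it. We give an algorithm, $\omega$-Prune, that learns values and policies for all such objectives from $\tilde O(N^3Kr^2D/\eps^2)$ steps of sampled trajectories (Theorem~\ref{thm:correct}). We prove that the discovery time characterizes the sample complexity of learning values, for every objective and every class of MDPs closed under deleting transitions (Theorem~\ref{thm:complexity}). The lower bound extends to learning policies when the agent has an outside option. We deduce a converse to the theorem of \citet{pst}: LTL is learnable on such a class, or on a topologically closed class, exactly when its recurrence times are bounded (Theorem~\ref{thm:learnability}). We then show that the rate of $\omega$-Prune is optimal in all five parameters, up to logarithms (Theorem~\ref{thm:optimal}). Finally, we show that its samples suffice to simulate any other learner with polynomial overhead, whatever that learner knows about the environment (Theorem~\ref{thm:replay}).

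\paragraph{Related work.} \citet{fu} learn LTL objectives when the graph of the MDP is known. \citet{brazdil}, \citet{daca} and \citet{ashok} assume a lower bound on the positive transition probabilities, and \citet{voloshin} combine this with a generative model. The same assumption supports recent work on regret \citep{majumdar} and on certificates \citep{akshay}. \citet{le} and \citet{palasamudram} assume nothing and converge in the limit. \citet{svoboda} give upper and worst-case lower bounds for one reachability objective in terms of its expected conditional distance. \citet{bazille} study learning a Markov chain for all formulas of a logic at once, and show that this is impossible for LTL if the formulas are unrestricted. To our knowledge, no earlier parameter gives both upper and lower bounds class by class.

Our tools have several sources. Expected hitting times with resets are used by \citet{lim} and \citet{adagoal} for goal-reaching tasks, and \citet{gosprl} collect prescribed samples in communicating MDPs. Exploring before the task is known follows \citet{jin}, and our exploration rule is a relative of the inverse-count bonus of \citet{menard}. Definition~\ref{def:discovery} says that the quickly discovered transitions form an $\eps$-core in the sense of \citet{cores}. Stability of values under relative perturbations goes back to \citet{fw}, \citet{solan} and \citet{chatterjee}, and was used for learning by \citet{kpr}. Relative estimates and the removal of rarely seen transitions also appear in horizon-free reinforcement learning \citep{li,zhang}.

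\section{Preliminaries}

An MDP is a tuple $\M=(S,A,P,s_0)$ with $N=|S|$ states, $K=|A|$ actions and initial state $s_0$. The set of \emph{transitions} is $E=S\times A\times S$, and $P:E\to[0,1]$ gives their probabilities. Since we will delete transitions, we let each row $P(s,a,\cdot)$ sum to $1$ or to $0$. In the second case the action \emph{halts}: it leads to an absorbing state $\sink\notin S$. A run is the infinite word of its transitions, padded with a letter $\bot$ if it halts.

An \emph{objective} is an $\omega$-regular language $L$ over $E\cup\{\bot\}$. This includes LTL formulas whose propositions label states or transitions. For $X\subseteq E$, the formula $\F X$ says that some transition of $X$ is taken. The \emph{residuals} of $L$ are the languages $u^{-1}L=\{w:uw\in L\}$ for finite words $u$. A prefix-independent objective has one residual, however large its automaton, and $\F X$ has at most two.

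A \emph{policy} chooses actions and may use memory and randomness. It is positional if it is a map from states to actions. We write $p^\M_\pi(L)$ for the probability that the run under $\pi$ lies in $L$. The \emph{value} of $L$ is $p^\M(L)=\sup_\pi p^\M_\pi(L)$, and $\pi$ is $\eps$-optimal if $p^\M_\pi(L)\ge p^\M(L)-\eps$. A \emph{strategy} is a policy that may also reset the system to $s_0$, at the cost of one step. A \emph{learner with budget $B$} knows $S$, $A$ and $s_0$, runs a strategy for at most $B$ steps, and produces an output. Resets are available only during learning.

We use standard facts about the product of an MDP with a deterministic parity automaton \citep{baier}. The set of product states from which acceptance can be ensured with probability $1$ depends only on which transitions have positive probability. So does a positional policy that ensures it. The value is the maximal probability of reaching this set, and maximal reachability probabilities are attained by positional policies.

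Following \citet{pst}, the \emph{$\eps$-recurrence time} of an MDP is the least $T$ such that, under every positional policy, with probability at least $1-\eps$ the first $T$ steps sweep some bottom strongly connected component (BSCC) twice. A sweep is a segment that visits every state of the BSCC.\footnote{We take the two sweeps to be consecutive, as in the proof of Lemma~1 of \citet{pst}. Counting two visits per state would not do: the trajectory $u\,u\,v\,v$ does not show that $v$ can return to $u$.}

We write $\KL$ for relative entropy. We use Pinsker's inequality, which bounds total variation by $\sqrt{\KL/2}$, and the inequality $\sum_i(\sqrt{x_i}-\sqrt{y_i})^2\le\KL(x\|y)$. The notation $\tilde O$ hides factors polylogarithmic in all parameters, including $1/\delta$.

\section{Main Results}

We first define the discovery time of a transition, and then that of an MDP.

\begin{definition}
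The discovery time $d(e)$ of a transition $e$ is the minimum, over all strategies, of the expected number of steps until $e$ is taken. It is infinite if $e$ cannot be taken. We write $E_{>D}=\{e\in E:d(e)>D\}$.
\end{definition}

\begin{definition}\label{def:discovery}
The $\eps$-discovery time $D_\eps(\M)$ is the least $D\ge1$ such that $p^\M(\F E_{>D})\le\eps$.
\end{definition}

Each $d(e)$ is the value of a stochastic shortest path problem, so $D_\eps(\M)$ can be computed from $\M$ in polynomial time. It does not depend on an objective. For a particular objective, some slow transitions may be harmless even though they are eventually taken. To express this, define the \emph{pruning} $\M\setminus X$ by setting $P(e)=0$ for $e\in X$ and renormalizing every row that remains nonzero.

\begin{definition}\label{def:relative}
For a set $\Phi$ of objectives, $D_\eps(\M,\Phi)$ is the least $D\ge1$ such that
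\[|p^{\M\setminus X}(L)-p^\M(L)|\le\eps\qquad\text{for all }L\in\Phi\text{ and all }X\subseteq E_{>D}.\]
\end{definition}

Both minima exist. The set $E_{>D}$ is a right-continuous step function of $D$, and for large $D$ it contains only transitions that cannot be taken.

\begin{lemma}\label{lem:basic}
Let $X\subseteq E$.
\begin{enumerate}
\item If $d(e)\ge D$ for all $e\in X$, then every strategy takes a transition of $X$ within $h$ steps with probability at most $N^2K(h+1)/D$.
\item The runs of any strategy in $\M$ and in $\M\setminus X$ can be coupled to agree until the run in $\M$ takes a transition of $X$.
\item $D_\eps(\M,\Phi)\le D_\eps(\M)$, with equality if $\Phi$ contains $\F Y$ for all $Y\subseteq E$.
\end{enumerate}
\end{lemma}
\begin{proof}
If a strategy takes $e$ within $h$ steps with probability $p$, then repeating it with resets shows $d(e)\le(h+1)/p$. A union bound gives part 1. For part 2, draw each transition in $\M$, and use it in $\M\setminus X$ unless it lies in $X$. In that case draw afresh from the pruned row, or halt if that row is zero. The coupling shows that for all $\pi$ and $L$,
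\begin{equation}\label{eq:couple}
|p_\pi^{\M\setminus X}(L)-p_\pi^\M(L)|\le p^\M(\F X).
\end{equation}
This gives the inequality in part 3. For equality take $X=E_{>D}$ and $L=\F X$, whose value in $\M\setminus X$ is $0$.
\end{proof}

The discovery time is never much larger than the recurrence time. In the setting of \citet{pst}, $\M$ has no halting actions and carries a B\"uchi, parity or Rabin condition $F$ on its states; it may itself be a product. For a positional policy $\pi$, let $L_\pi$ consist of the words that use only letters $(s,\pi(s),s')$ and satisfy $F$. This objective has at most two residuals, and its value is the probability that $\pi$ satisfies $F$. Let $\Phi_F$ be the set of all $L_\pi$.

\begin{lemma}\label{lem:recurrence}
If $T$ is the $\eps$-recurrence time of $\M$ and $0<\eps<1$, then $D_{2\eps}(\M,\Phi_F)\le N^2K(T+1)/\eps$.
\end{lemma}
\begin{proof}
Let $D$ be the stated bound, let $X\subseteq E_{>D}$, and fix $\pi$. By Lemma~\ref{lem:basic}, with probability at least $1-2\eps$ the coupled runs avoid $X$ for $T$ steps and sweep a BSCC $C$ of the original chain twice. Every state of $C$ then reaches every state of $C$ by a nonempty path that avoids $X$. So $C$ is also a BSCC of the pruned chain. Almost surely both runs visit exactly the states of $C$ infinitely often, and they receive the same verdict.
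\end{proof}

\subsection{The $\omega$-Prune Algorithm}

The algorithm explores for $B$ steps and then deletes every transition that it has seen fewer than $k$ times. We show that the deleted transitions have large discovery time, and that the others are known with small relative error (Lemma~\ref{lem:prune}). Relative errors affect values by an amount that does not depend on any horizon (Lemma~\ref{lem:perturb}).

Fix $B\ge1$ and $0<\delta<1$, and set
\[\Lambda=\ln\frac{6N^2K(B+1)}{\delta},\qquad\kappa=16N\Lambda.\]
Let $c(s,a)$ count the plays of $a$ in $s$, and let $c(e)$ count the occurrences of $e$. The empirical MDP $\Memp$ has probabilities $\widetilde P(s,a,s')=c(s,a,s')/c(s,a)$, read as $0$ if $c(s,a)=0$.

Exploration is guided by an imaginary \emph{alarm}. For fixed counts, each play of $(s,a)$ rings the alarm independently with probability
\[b(s,a)=\min\{1,\kappa/c(s,a)\},\]
read as $1$ if $c(s,a)=0$. Resets and steps in $\sink$ never ring it, and strategies do not observe it. Let $\tilde f(h)$ be the largest probability with which a strategy rings the alarm within $h$ steps in $\Memp$. Algorithm~\ref{alg} repeatedly runs the shortest strategy that has an even chance of ringing it. Value iteration finds these strategies with $O(N^2KB)$ arithmetic operations in total.

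\begin{algorithm}[t]
\caption{$\omega$-Prune}\label{alg}
\textbf{Input}: $S$, $A$, $s_0$, budget $B$, confidence $\delta$, and threshold $k\ge\kappa$\\
\textbf{Output}: MDP $\Mhat$
\begin{algorithmic}[1]
\STATE Set all counts to $0$ and $R\gets B$
\WHILE{$\tilde f(h)\ge1/2$ for some $1\le h<R$}
\STATE Take the least such $h$ and a strategy that attains $\tilde f(h)$
\STATE Run this strategy in $\M$ for $h$ steps, then reset
\STATE Update the counts and set $R\gets R-h-1$
\ENDWHILE
\STATE $X\gets\{e\in E:c(e)<k\}$
\STATE \textbf{return} $\Mhat=\Memp\setminus X$
\end{algorithmic}
\end{algorithm}

The threshold is used only in Line 7. Exploration thus needs neither the objective, nor $\eps$, nor the discovery time.

For the analysis, draw in advance a list of $B$ independent outcomes for each pair $(s,a)$. The $j$th play of the pair reveals the $j$th entry of its list.

\begin{lemma}\label{lem:sample}
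With probability at least $1-\delta/2$, at all times and for all $e=(s,a,s')$ with $c(s,a)\ge1$ and $(s,a)$ not halting,
\begin{align}
\KL\big(\widetilde P(s,a,\cdot)\,\|\,P(s,a,\cdot)\big)&\le 2N\Lambda/c(s,a),\label{eq:kl}\\
\big|\sqrt{c(e)}-\sqrt{c(s,a)P(e)}\big|&\le\sqrt\Lambda.\label{eq:root}
\end{align}
\end{lemma}
\begin{proof}
Consider the first $c\le B$ entries of one list. The relative entropy of their empirical distribution exceeds $x$ with probability at most $(c+1)^N\exp(-cx)$ \citep[Theorem 11.2.1]{cover}. So \eqref{eq:kl} fails with probability at most $\exp(-\Lambda)$. The relative entropy between coins of bias $x$ and $p$ is at least $(\sqrt x-\sqrt p)^2$. By the Chernoff bound, \eqref{eq:root} fails with probability at most $2\exp(-\Lambda)$. The total is at most $3N^2KB\exp(-\Lambda)\le\delta/2$.
\end{proof}

The alarm is calibrated so that it usually rings before the errors of $\Memp$ become noticeable, however long the trajectory.

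\begin{lemma}\label{lem:alarm}
Suppose \eqref{eq:kl} holds for the current counts. For every strategy and every $h$, the probabilities of ringing the alarm within $h$ steps in $\M$ and in $\Memp$ differ by at most $1/4$.
\end{lemma}
\begin{proof}
Stop the trajectory after $h$ steps or at the first ring, before the next state is drawn. Apply the chain rule to the relative entropy of its law in $\Memp$ with respect to its law in $\M$. A play of $(s,a)$ contributes nothing if $b(s,a)=1$ or if the action halts. Otherwise it contributes at most $2N\Lambda/c(s,a)=b(s,a)/8$. The expected sum of $b$ along the stopped trajectory is the probability of ringing, which is at most $1$. So the relative entropy is at most $1/8$, and Pinsker's inequality gives the claim.
\end{proof}

We next show that the alarm is hard to ring once exploration is over.

\begin{lemma}\label{lem:explore}
With probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:sample} holds and the final counts have the following property. Every strategy in $\M$ needs at least
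\[\tau=\frac{B}{200\,\kappa NK\Lambda}\]
expected steps to ring the alarm.
\end{lemma}
\begin{proof}
We first bound the number $J$ of iterations. In iteration $j$, let $b$ and $c$ have their values at its start, and let $v(s,a)$ count the plays of $(s,a)$ during it. Put
\[Z_j=1-\prod_{s,a}(1-b(s,a))^{v(s,a)}\le\sum_{s,a}\min\{1,b(s,a)v(s,a)\}.\]
We have $b\le2\kappa/(\kappa+c)$, and $\min\{1,2\kappa x\}\le3\kappa\ln(1+x)$ for $x\ge0$. Hence
\[Z_j\le3\kappa\sum_{s,a}\ln\frac{\kappa+c(s,a)+v(s,a)}{\kappa+c(s,a)}.\]
These sums telescope, so $\sum_jZ_j\le3\kappa NK\Lambda$.

Let $I_j$ indicate that iteration $j$ takes place and that \eqref{eq:kl} holds at its start. Given the past, the mean of $Z_j$ is the probability that the chosen strategy rings the alarm in $\M$. If $I_j=1$, this is at least $1/4$ by Lemma~\ref{lem:alarm}. Since $\exp(-z)\le1-z/2$ on $[0,1]$, the conditional mean of $\exp(I_j(1/8-Z_j))$ is at most $1$. By Markov's inequality, $\sum_jI_j(1/8-Z_j)\le\Lambda$ except with probability $\exp(-\Lambda)\le\delta/2$. Assume this inequality and the conclusion of Lemma~\ref{lem:sample}. Then
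\[J+1\le24\kappa NK\Lambda+8\Lambda+1\le25\kappa NK\Lambda.\]

Let $h_1,\dots,h_J$ be the chosen lengths and $R$ the unused budget. Let $g\ge0$ be the largest of $h_1-1,\dots,h_J-1,R-1$. Then $B\le(J+1)(g+2)$, and at some moment of the execution $\tilde f(g)<1/2$. By Lemma~\ref{lem:alarm}, every strategy in $\M$ then rang the alarm within $g$ steps with probability less than $3/4$. This remains true at the end, because $b$ only decreases. So the expected time to ring is at least $(g+1)/4\ge B/(8(J+1))\ge\tau$.
\end{proof}

\begin{definition}
Two MDPs with transition functions $P_1$ and $P_2$ are $\eta$-close if $\exp(-\eta)P_1(e)\le P_2(e)\le\exp(\eta)P_1(e)$ for all $e\in E$.
\end{definition}

\begin{lemma}\label{lem:prune}
On the event of Lemma~\ref{lem:explore}, for every $k\ge\kappa$:
\begin{enumerate}
\item every $e\in X$ has $d(e)\ge B/(1200\,kNK\Lambda)$, and
\item $\Mhat$ and $\M\setminus X$ are $5\sqrt{\Lambda/k}$-close.
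\end{enumerate}
\end{lemma}
\begin{proof}
Put $\gamma=\sqrt{\Lambda/k}\le1/4$. Let $e=(s,a,s')\in X$ have finite discovery time, and write $p=P(e)$ and $b=b(s,a)$. We claim that $p\le2kb/\kappa$. This is clear if $b=1$. Otherwise \eqref{eq:root} gives $c(s,a)\,p\le(1+\gamma)^2k\le2k$, which is the claim.

A \emph{round} runs a strategy attaining $d(e)$ until $e$ is taken, and then resets. The number $V$ of plays of $(s,a)$ in a round is geometric with parameter $p$. So a round rings the alarm with probability
\[1-\Ex(1-b)^V=\frac{b}{b+p(1-b)}\ge\frac{\kappa}{3k}.\]
By Wald's identity, repeated rounds ring it within $(3k/\kappa)(d(e)+1)\le6k\,d(e)/\kappa$ expected steps. This quantity is at least $\tau$, which proves part 1.

For $e\notin X$, dividing \eqref{eq:root} by $\sqrt{c(e)}$ gives $(1-\gamma)^2\le P(e)/\widetilde P(e)\le(1+\gamma)^2$. The same bounds hold for the ratio of the retained masses of a row. After renormalization, the probabilities differ by a factor of at most $\big(\frac{1+\gamma}{1-\gamma}\big)^2\le\exp(5\gamma)$. This proves part 2.
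\end{proof}

It remains to bound the effect of relative errors. We use the forest formula of \citet[Chapter 6, Lemma 3.3]{fw}. Let $U$ be a set of states of a finite Markov chain, each of which can reach the complement of $U$. A \emph{forest} assigns a successor to every state of $U$ so that following successors always leads out of $U$. Its weight is the product of the $|U|$ corresponding transition probabilities. The chain started in $u\in U$ first leaves $U$ at $v$ with probability equal to the weight of the forests that lead $u$ to $v$, divided by the weight of all forests.

\begin{lemma}\label{lem:perturb}
Let $\M_1$ and $\M_2$ be $\eta$-close, and let $L$ have at most $r$ residuals. From $\M_1$ and $L$ one can compute a policy $\pi$ with $p_\pi^{\M_2}(L)\ge p^{\M_1}(L)-Nr\eta/2$. In particular, $|p^{\M_1}(L)-p^{\M_2}(L)|\le Nr\eta/2$.
\end{lemma}
\begin{proof}
Consider pairs $(s,L')$ of a state and a residual, starting from $(s_0,L)$. Reading a letter $e$ changes $L'$ to $e^{-1}L'$. Let $W$ be the set of pairs such that some policy started in $s$ satisfies $L'$ with probability $1$. Take a deterministic parity automaton for $L$. A product state $(s,q)$ is almost surely winning exactly when $s$ and the language of $q$ form a pair in $W$. The two MDPs have the same positive transitions. So $W$ is the same for both, one policy wins from $W$ in both, and each value is the maximal probability of reaching $W$.

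Let $\pi$ follow a positional policy on pairs that maximizes this probability in $\M_1$, and switch to the winning policy in $W$. Under the positional policy, let $U$ be the set of pairs outside $W$ that can reach $W$. It is the same in both MDPs. It contains no pair with state $\sink$, so $|U|\le Nr$.

If the initial pair is not in $U$, then $W$ is reached with the same probability, $0$ or $1$, in both MDPs. Otherwise the probability is $w_1/(w_0+w_1)$. Here $w_1$ is the weight of the forests that lead the initial pair into $W$, and $w_0$ is the weight of the others. Passing from $\M_1$ to $\M_2$ changes each $w_i$ by a factor of at most $\exp(Nr\eta)$. If a weight is zero, the probability is unchanged. If not, $\ln(w_1/w_0)$ changes by at most $2Nr\eta$, and the probability is a $\frac14$-Lipschitz function of this logarithm. This proves the first claim, and the second follows by symmetry.
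\end{proof}

The policy can be computed in time polynomial in $\M_1$ and the automaton. We can now prove the guarantee for $\omega$-Prune.

\begin{theorem}[Correctness]\label{thm:correct}
Let $0<\eps,\delta<1$, and let $\Phi$ be a set of objectives with at most $r$ residuals each. Run $\omega$-Prune with $k=16N^2r^2\Lambda/\eps^2$ and a budget
\[B>19200\,\Lambda^2\,\frac{N^3Kr^2D}{\eps^2}.\]
With probability at least $1-\delta$, the following hold for all $L\in\Phi$ simultaneously.
\begin{enumerate}
\item If $D\ge D_\eps(\M,\Phi)$, then $|p^{\Mhat}(L)-p^\M(L)|\le2\eps$.
\item If $D\ge D_\eps(\M)$, then the policy computed from $\Mhat$ by Lemma~\ref{lem:perturb} is $4\eps$-optimal for $L$ in $\M$.
\end{enumerate}
In particular, a budget of $\tilde O(N^3Kr^2D/\eps^2)$ suffices.
\end{theorem}
\begin{proof}
We have $k\ge\kappa$. By Lemma~\ref{lem:prune}, $X\subseteq E_{>D}$, and $\Mhat$ is $\eta$-close to $\M\setminus X$ with $Nr\eta/2=5\eps/8$. By Lemma~\ref{lem:perturb}, the values in $\Mhat$ and $\M\setminus X$ differ by at most $\eps$. Definition~\ref{def:relative} now gives part 1. For part 2, we have $p^\M(\F X)\le\eps$, so \eqref{eq:couple} and Lemma~\ref{lem:perturb} give
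\[p^\M_\pi(L)\ge p_\pi^{\M\setminus X}(L)-\eps\ge p^{\Mhat}(L)-2\eps\ge p^{\M\setminus X}(L)-3\eps\ge p^\M(L)-4\eps.\qedhere\]
\end{proof}

Part 1 and Lemma~\ref{lem:recurrence} show that a budget of $\tilde O(N^5K^2T/\eps^3)$ evaluates all positional policies within $4\eps$, so that the best one in $\Mhat$ is $8\eps$-optimal. This recovers polynomial learnability in the recurrence time. The bound of \citet{pst}, $\tilde O(N^3KT^3/\eps^4)$, has lower powers of $N$ and $K$ and higher powers of $T$ and $1/\eps$.

\subsection{Necessity of the Discovery Time}

Prior knowledge about the environment is a class $\C$ of MDPs with common $S$, $A$ and $s_0$. We call $\C$ \emph{hereditary} if it contains every pruning of each of its members. The MDPs whose positive probabilities exceed a given bound form a hereditary class. So do the MDPs whose transitions lie in a given set, and the prunings of any single MDP.

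Write $D_\eps(\C,\Phi)$ and $D_\eps(\C)$ for the suprema over $\M\in\C$. Let $B_\eps(\C,\Phi)$ be the least budget with the following property: for each $L\in\Phi$, some learner estimates $p^\M(L)$ within $\eps$, with probability at least $2/3$, on every $\M\in\C$. The learner may be designed for $\C$ and $L$.

\begin{theorem}[Sample Complexity]\label{thm:complexity}
Let $\C$ be hereditary, let $0<\eps<1$, and let $\Phi$ be any set of objectives with at most $r$ residuals each. Then
\[\frac{D_{2\eps}(\C,\Phi)}{3N^2K}-1\;\le\;B_\eps(\C,\Phi)\;\le\;\tilde O\!\left(\frac{N^3Kr^2}{\eps^2}\,D_{\eps/2}(\C,\Phi)\right).\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:correct}. For the lower bound, take $\M\in\C$ and put $D=D_{2\eps}(\M,\Phi)$. We may assume $D>1$. By minimality of $D$, there are $L\in\Phi$ and a set $X$ of transitions with $d(e)\ge D$ such that the values of $L$ in $\M$ and $\M\setminus X$ differ by more than $2\eps$. Both MDPs lie in $\C$, and no output is correct for both. The output distributions of a successful learner therefore differ by at least $1/3$ in total variation. By Lemma~\ref{lem:basic}, they differ by at most $N^2K(B+1)/D$.
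\end{proof}

Thus an objective is learnable on $\C$ exactly when its discovery times are bounded. If $\Phi$ is the set of all objectives with at most $r\ge2$ residuals, the parameter is $D_\eps(\C)$.

In that case halting is only a convenience. Suppose the members of $\C$ have no halting actions, and $\C$ is closed only under prunings that create none. Let $D=D_{2\eps}(\M)>1$ and $Y=\{e:d(e)\ge D\}$. Let $W$ be the least set that contains every state having an action whose positive transitions all lie in $Y$ or enter $W$. From $W$, a policy surely takes a transition of $Y$ within $N$ steps. If $s_0\notin W$, delete those transitions out of $S\setminus W$ that lie in $Y$ or enter $W$. No row becomes zero, and the value of $\F Y$ drops from above $2\eps$ to $0$. A learner that sees a deleted transition within $B$ steps could see $Y$ within $B+N$ steps. So the lower bound holds with $N+1$ subtracted in place of $1$. If $s_0\in W$, that bound is negative by Lemma~\ref{lem:basic}.

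The lower bound also applies to learners that output only a policy, provided the agent has an \emph{outside option}. That is, the agent first chooses between entering $\M$ and winning with a known probability $v$. Apply the proof with $D_{4\eps}$, and put $v$ midway between the two values. An $\eps$-optimal policy takes the better option with probability above $1/2$, so again no output is correct for both MDPs.

Some such proviso is unavoidable. In the example of \citet{alur}, the agent must remain forever in a state with two looping actions, one of which may leak into a trap. The hereditary class in which only the first action may leak admits policy learning with one sample, and so does the class in which only the second may leak. Their union does not admit policy learning. Hence policy learning alone cannot be characterized by the boundedness of any parameter of individual MDPs.

We now return to the recurrence time. We call $\C$ \emph{closed} if its transition functions form a closed subset of $[0,1]^E$.

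\begin{theorem}[Learnability]\label{thm:learnability}
For a class $\C$ that is hereditary or closed, the following are equivalent.
\begin{enumerate}
\item $B_\eps(\C,\{\varphi\})$ is finite for every LTL formula $\varphi$ and every $\eps>0$.
\item For every $\omega$-regular objective and all $\eps,\delta>0$, some learner with a finite budget returns an $\eps$-optimal policy and an $\eps$-accurate value, with probability at least $1-\delta$, on every $\M\in\C$.
\item $D_\eps(\C)$ is finite for every $\eps>0$.
\item For every deterministic automaton $\mathcal A$ and every $\eps>0$, the $\eps$-recurrence time of $\M\times\mathcal A$ is bounded over $\M\in\C$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:correct} shows that 3 implies 2, and clearly 2 implies 1.

\emph{1 implies 3.} For a hereditary class, apply Theorem~\ref{thm:complexity} to the finite set of formulas $\F X$. For a closed class, suppose $D_\eps(\M_n)\to\infty$. Let $X_n$ be the set of transitions whose discovery time in $\M_n$ is at least $D_\eps(\M_n)$. Then $p^{\M_n}(\F X_n)>\eps$ for large $n$. Pass to a subsequence on which $X_n=X$ is constant and $\M_n\to\M\in\C$. Probabilities of finite histories are continuous in $P$. So Lemma~\ref{lem:basic} gives $p^\M(\F X)=0$, and the output distribution of any learner in $\M_n$ converges in total variation to that in $\M$. Hence $B_{\eps/2}(\C,\{\F X\})$ is infinite.

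\emph{3 implies 4.} Let $D=D_\eps(\C)$, $\M\in\C$ and $X=E_{>D}$. Every $e\notin X$ has $P(e)\ge1/d(e)\ge1/D$. Fix a positional policy of the product. From every state of the pruned chain, some path of bounded length sweeps a BSCC twice, and each of its steps has probability at least $1/D$. So the pruned chain has $\eps$-recurrence time at most some $T_0$ that depends only on $N$, $\mathcal A$, $D$ and $\eps$.

With probability at least $1-\eps$, the coupled runs never meet $X$ and agree forever. A BSCC of the pruned chain that is not a BSCC of the original chain contains a state where a transition of $X$ has positive probability. A run in $\M$ that visits this state infinitely often takes that transition almost surely. So when $X$ is never met, the BSCC reached is almost surely one of the original chain. The $2\eps$-recurrence time is therefore at most $T_0$.

\emph{4 implies 3.} Let $T$ bound the $\frac\eps2$-recurrence times for the two-state automata of all the formulas $\F X$. Suppose $p^\M(\F X)>\eps$. The automaton state is constant on each BSCC, so an optimal positional policy takes a transition of $X$ within $T$ steps with probability above $\eps/2$. By Lemma~\ref{lem:basic}, $X\ne E_{>D}$ for $D=2N^2K(T+1)/\eps$. Hence $D_\eps(\M)\le D$.
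\end{proof}

\subsection{Optimality of the Algorithm}

The two sides of Theorem~\ref{thm:complexity} differ by a polynomial factor. We show that the factor in the upper bound cannot be reduced, even if the learner knows the graph, serves one objective, and reports no value.

\begin{theorem}[Optimality]\label{thm:optimal}
Let $N\ge4$, $K\ge2$, $r\ge3$, $D\ge12N$ and $0<\eps\le10^{-6}$. There are an objective with at most $r$ residuals and a family of MDPs with $N$ states, $K$ actions, a common graph and $D_0(\M)\le D$, such that the following holds. Every learner that outputs an $\eps$-optimal policy with probability at least $2/3$ on each member has budget $\Omega(N^3Kr^2D/\eps^2)$.
\end{theorem}
\begin{proof}
\emph{The family.} Let $n=N-1$ and put
\[m=\lfloor(r-3)/2\rfloor,\qquad\ell=(2m+1)n+1\ge nr/4,\qquad q=6/D,\qquad\rho=240\eps/\ell.\]
From $s_0$, every action leads to a uniformly random state of a ring $\{0,\dots,n-1\}$. In ring state $i$, every action stays in place with probability $1-q$, and otherwise \emph{moves} to $i\pm1$ modulo $n$. For $\theta\in A^n$, the MDP $\M_\theta$ has one \emph{good} action $\theta_i$ in state $i$. A move under a good action goes to $i+1$ with probability $(1+\rho)/2$. All other moves are fair. In the reference MDP $\M_0$, every move is fair.

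A strategy can reach $i$ in at most $2n$ expected steps by resetting, play $a$ until it moves, and reset again. This takes any given positive transition of $(i,a)$ with probability at least $1/3$. So all positive transitions have $d(e)\le3(2n+D/6+1)\le D$.

Define a position $y$ that starts at $mn+i+1$, where $i$ is the first ring state, and changes by $\pm1$ with each move. The objective $L$ is that $y$ reaches $\ell$ before $0$. An automaton needs to store only $\lfloor(y-1)/n\rfloor\in\{-1,\dots,2m+1\}$, which changes exactly on transitions between $n-1$ and $0$. So $L$ has at most $2m+3\le r$ residuals.

\emph{Near-optimal policies reveal $\theta$.} Fix a policy $\pi$. Let $V$ be the number of moves until $y\in\{0,\ell\}$, and let $V_\theta$ count those made with good actions. The drift of $y$ is nonnegative, so $y^2$ minus the number of moves is a submartingale. Thus at most $\ell^2$ further moves are expected after any history. It follows that $\Ex V^2\le2\ell^4$, in both $\M_\theta$ and $\M_0$. The initial position has mean $\ell/2$, so optional stopping gives
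\begin{equation}\label{eq:value}
p_\pi^{\M_\theta}(L)=\frac12+\frac\rho\ell\,\Ex_\theta V_\theta.
\end{equation}

In $\M_0$ the moves form a simple random walk, whatever the policy. From position $y$ its expected duration is $y(\ell-y)$. The start is uniform on the $n$ central positions, so $\mu=\Ex_0V$ lies in $[\ell^2/6,\ell^2/4]$. The walk visits each position at most $\ell/2$ times in expectation. Hence the expected number $\mu_i$ of moves from ring state $i$ is at most $\ell^2/(2n)\le3\mu/n$. Let $\mu_i^\pi(a)$ be the expected number of these moves that use action $a$, and put
\[u(\pi,\theta)=\frac1\mu\sum_i\mu_i^\pi(\theta_i)=\frac{\Ex_0V_\theta}{\mu}.\]

A play of a good action contributes $-\frac q2\ln(1-\rho^2)\le q\rho^2$ to the relative entropy of $\M_0$ with respect to $\M_\theta$. The expected number of plays on the ring is $\mu/q$. So the laws of the stopped runs have relative entropy at most $\rho^2\ell^2/4$. By the Cauchy--Schwarz inequality,
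\[|\Ex_\theta V_\theta-\Ex_0V_\theta|\le\sqrt{\KL}\,\sqrt{2(\Ex_\theta V^2+\Ex_0V^2)}\le\sqrt2\,\rho\ell^3.\]
The policy that always plays good actions has $u=1$. If $u(\pi,\theta)\le0.95$, then \eqref{eq:value} shows that $\pi$ falls short of that policy by at least
\[\frac\rho\ell\Big(\frac\mu{20}-3\rho\ell^3\Big)\ge240\eps\Big(\frac1{120}-720\eps\Big)>\eps.\]
So for uniformly random $\theta$, the output of a successful learner satisfies $\Ex\,u(\pi,\theta)\ge\frac23\cdot0.95>0.6$.

\emph{Few samples do not reveal $\theta$.} We adapt the averaging argument of \citet{auer}. Put $t=60B/n$. At most $n/60$ ring states are played more than $t$ times during learning, and together they contribute at most $1/20$ to $u$.

Fix $i$ and the other coordinates of $\theta$. Abort the learner just before it exceeds $t$ plays in state $i$. Let $g_a=\mu_i^\pi(a)/\mu_i$, or $g_a=0$ if it was aborted, so that $\sum_ag_a\le1$. Let $Q_a$ be the law of this experiment when $\theta_i=a$, and let $Q$ be its law when all moves from $i$ are fair. The chain rule gives $\sum_a\KL(Q\|Q_a)\le q\rho^2t$. By Pinsker's and Jensen's inequalities,
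\[\frac1K\sum_a\Ex_{Q_a}g_a\le\frac1K+\sqrt{\frac{q\rho^2t}{2K}}.\]
Averaging over $i$ with weights $\mu_i/\mu$ gives $\Ex\,u\le0.55+\sqrt{30q\rho^2B/(nK)}$. Therefore
\[B>\frac{nK}{12000\,q\rho^2}=\Omega\!\left(\frac{N^3Kr^2D}{\eps^2}\right).\qedhere\]
\end{proof}

Theorem~\ref{thm:complexity} does not cover every kind of prior knowledge. For instance, a known graph does not define a hereditary class. Our last result shows that the exploration of $\omega$-Prune is within a polynomial factor of optimal in those cases too.

\begin{theorem}[Replay]\label{thm:replay}
Let $\mathcal L$ be any learner with budget $B'$, and let $B>6400\,N^3K^2\Lambda^2(B'+1)/\delta$. From the samples of $\omega$-Prune alone, one can produce an output whose distribution is within $2\delta$ in total variation of the output of $\mathcal L$, on every $\M$.
\end{theorem}
\begin{proof}
Run $\mathcal L$ on the lists of outcomes that $\omega$-Prune used, starting again from their first entries. With the complete lists, this has the law of a run in $\M$. It suffices to show that, with probability at least $1-2\delta$, $\mathcal L$ needs only entries that were revealed.

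Let $n(s,a)$ be the least integer $j\ge0$ such that $\mathcal L$ plays $(s,a)$ more than $j$ times in $\M$ with probability at most $\delta/(NK)$. These numbers are not random, and $\mathcal L$ respects all of them with probability at least $1-\delta$. We claim that $c(s,a)\ge n(s,a)$ on the event of Lemma~\ref{lem:explore}. Otherwise a fresh run of $\mathcal L$ plays $(s,a)$ more than $c(s,a)$ times with probability above $\delta/(NK)$. When it does, the alarm rings with probability at least $1-\exp(-\kappa)\ge1/2$. Repeating $\mathcal L$ then rings the alarm within $2NK(B'+1)/\delta<\tau$ expected steps, a contradiction.
\end{proof}

\section{Examples}

We calculate both parameters for two small systems. They show two separate reasons why the recurrence time can be too large.

\paragraph{Corridor example.} In Example~\ref{ex:corridor}, choosing right advances one cell in at most $3$ expected steps. Walking to a cell, playing an action and resetting costs at most $3N$ expected steps. It exhibits any given positive transition of that action with probability at least $1/3$. So $D_0(\M)\le9N$, and $\omega$-Prune learns every objective with $r$ residuals in $\tilde O(N^4r^2/\eps^2)$ steps. Under the policy that always chooses left, the stationary weight of cell $N$ is $2^{1-N}$ times that of cell $1$. So at any given time the agent is in cell $N$ with probability at most $2^{1-N}$. Every BSCC of a product with a deterministic automaton contains a copy of that cell. Hence $T\ge(1-\eps)2^{N-1}$.

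\paragraph{Coin example.} A fair coin is an MDP with two states and one action, and $D_0(\M)\le6$. Consider the objective that $m$ consecutive heads occur infinitely often. The product with the automaton that counts consecutive heads has recurrence time $\Omega(2^m)$ for $\eps\le1/2$, since a sweep must contain such a block. The objective has one residual, so the budget in Theorem~\ref{thm:correct} does not depend on $m$. For large $m$, the learner correctly concludes that the event recurs forever, although it has almost certainly never seen it.

\section{Conclusion}

We introduced the $\eps$-discovery time and showed that it determines, up to polynomial factors, the sample complexity of learning the value of any $\omega$-regular objective on any hereditary class of MDPs. The $\omega$-Prune algorithm learns values and policies at the optimal worst-case rate. On these classes, bounded recurrence time is necessary and sufficient for learning all of LTL, but it can exceed the cost of learning exponentially. Like earlier parameters, a bound on the discovery time must be supplied from outside, although it is needed only to decide when to stop. It remains open to close the polynomial gap in Theorem~\ref{thm:complexity} for individual classes, and to test the algorithm in practice.

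\end{document}
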